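# Posterior Sampling Is Minimax Optimal for Reinforcement Learning with Function Approximation and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling is reported to explore at least as well as optimism and to tolerate delayed feedback better. With value-function approximation, its known guarantees show neither property. We prove both for the unmodified algorithm, which draws one model from the posterior and follows its optimal policy.

For any prior over MDPs that admit a Bellman-complete class with eluder dimension $D$ and metric entropy $\kappa$, the Bayesian regret over $K$ episodes of length $H$ is
$$\widetilde O\big(\sqrt{D\kappa H^3K}+DH^2\bar\tau+D^2\kappa H^3\big).$$
Here $\bar\tau$ is the peak number of unreported episodes. Initial states and delays may be adversarial, and no assumption on variances is needed. For linear MDPs the bound is $\widetilde O(d\sqrt{H^3K}+dH^2\bar\tau+d^3H^3)$, and its first two terms are optimal up to logarithms. On finite spaces, a suitably randomized prior attains the same bound in the worst case.

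In linear MDPs with a fixed initial state, the same algorithm pays only $O(H^2\bar\tau)$ for delay, whereas optimism based on the reported data pays $\Omega(dH^2\bar\tau)$.

## 1 Introduction

In recommendation, clinical studies and learning from human ratings, a new policy must often be launched before earlier outcomes are known. An optimistic learner keeps testing its favorite hypothesis until the answer arrives. Posterior sampling (PS) [27, 21] spreads the waiting episodes over many hypotheses, which is the usual explanation of its robustness to delay [3].

Kuang, Yin, Wang, Wang and Ma [18] began the analysis of PS with delayed trajectories. In $d$-dimensional linear MDPs, their Gaussian value-iteration algorithms have regret $\widetilde O(\sqrt{d^3H^4K}+d^2H^2\mathbb E[\tau])$. The leading term exceeds the minimax rate by $\sqrt{dH}$, and the delay term is larger than that of optimistic methods [29]. They list three open problems: general function approximation, the optimal dependence on $H$, and adversarial delays.

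There are two obstacles. First, the optimal horizon dependence comes from variance-weighted regression. For general classes, existing analyses make the variances learnable by assuming much more than Bellman completeness [1, 32]. Second, the standard potential argument charges one waiting period for every dimension at every step, so it cannot see parallel exploration.

We answer the three questions for exact posterior sampling.

- **Optimal regret under Bellman completeness alone.** Theorem 1 holds for every prior and for adversarial initial states and delays. Posterior predictive variances are automatically calibrated, and this replaces variance estimation.
- **A worst-case bound.** Corollary 2 transfers the result to worst-case expected regret. Even without delay, its leading term improves by $\sqrt H$ on the best bound we know, for any algorithm, under Bellman completeness and bounded eluder dimension.
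- **A separation from optimism.** With a fixed initial state, the delay penalty of PS in linear MDPs does not depend on $d$ (Theorem 2). Theorem 3 shows that both of our delay terms are optimal up to logarithms, and that optimism loses a factor $d$.

| Result | Setting | Method | Criterion | Regret, up to logarithms |
|---|---|---|---|---|
| [18] | Linear, i.i.d. delays | Gaussian PS | Worst-case | $\sqrt{d^3H^4K}+d^2H^2\mathbb E[\tau]$ |
| [29] | Linear, i.i.d. delays | Optimism | Worst-case | $\sqrt{d^3H^4K}+dH^2\mathbb E[\tau]$ |
| [11] | Linear, no delay | Optimism | Worst-case | $d\sqrt{H^3K}+d^7H^8$ |
| [16] | Bellman complete, no delay | Optimism | Worst-case | $\sqrt{D\kappa H^4K}$ |
| Thm. 1, Cor. 2 | Bellman complete, adversarial delays | Exact PS | Both | $\sqrt{D\kappa H^3K}+DH^2\bar\tau+D^2\kappa H^3$ |
| Thm. 2 | Linear, fixed start, oblivious delays | Exact PS | Bayesian | $d\sqrt{H^3K}+H^2\bar\tau+d^8H^7$ |
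| [34], Thm. 3 | Linear, adversarial starts | Any | Lower bound | $d\sqrt{H^3K}+dH^2\bar\tau$ |
| [34], Thm. 3 | Linear, fixed start | Any | Lower bound | $d\sqrt{H^3K}+H^2\bar\tau$ |

*Table 1. Rewards lie in $[0,1]$. For i.i.d. delays, $\bar\tau\le2\mathbb E[\tau]+\log K$.*

These results are statistical. Exact sampling need not be computationally efficient, and Corollary 2 proves that a good randomized prior exists without describing it.

### 1.1 Related Work

**Delayed feedback.** Wu and Wager [28] analyze Thompson sampling with delays in multi-armed bandits. Specially designed algorithms have dimension-free delay terms in linear bandits and tabular MDPs [29, 26]. The related deployment-efficient methods [13, 30, 31] explore one step of the horizon at a time, using explicit experimental designs and truncating poorly covered states. Theorem 2 shows that PS makes the same progress without being programmed to.

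**Posterior sampling.** Our analysis transfers tests from the true model to the sampled one, following [25, 21]. The closest work is that of Goo and Hong [8]. They prove optimal Bayesian regret for exact PS in tabular and linear mixture MDPs, without delay. We use their variance identity for the difference between sampled and true values. Their bounds, like those of [22], depend on the size of the transition model. Ours depends only on the value class, which matters because the transition model of a linear MDP can be infinite-dimensional.

Optimistically tilted posteriors have worst-case guarantees with suboptimal horizon dependence [5, 14]. The negative results of [10] concern a particular Gaussian sampler, and Gopalan [9] avoids the extra $\sqrt d$ in linear bandits by sampling in stages.

**RL with function approximation.** The minimax rate for linear MDPs [17, 34] was attained in [11, 1]; see [33] for variance-dependent refinements. For general classes, [1, 32] obtain the optimal horizon dependence under stronger conditions. They require closure under backups of all bounded functions and their second moments, a bonus oracle, and a weighted eluder dimension. We need none of these. Variance-sensitive eluder arguments, including grouping samples by variance, were developed for bandits in [23, 15].

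## 2 Preliminaries

Let $\mathcal M$ be a family of episodic MDPs with common state space $\mathcal S$, action space $\mathcal A$ and horizon $H$. In $M\in\mathcal M$, the pair $x=(s,a)$ at step $h$ produces a random reward $r\in[0,1]$ and a next state $s'$. Write
$$P_h^MV(x)=\mathbb E_M[V(s')\mid x],\qquad \mathcal T_h^MV(x)=\mathbb E_M[r+V(s')\mid x].$$
The optimal values satisfy $Q_h^M=\mathcal T_h^MV_{h+1}^M$, $V_h^M=\max_aQ_h^M(\cdot,a)$ and $V^M_{H+1}=0$. The value of a policy $\pi$ is $V_h^{M,\pi}$, and $\mathbb E_{M,\pi}$ averages over its trajectory. All spaces are standard Borel, and maxima are assumed to be attained measurably. The letter $C$ denotes absolute constants.

**Assumption 1 (Bellman completeness).** There are classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H]$ such that $\mathcal T_h^MV_{h+1}^{M'}\in\mathcal F_h$ for all $M,M'\in\mathcal M$ and $h\in[H]$.

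In particular $Q_h^M\in\mathcal F_h$. The assumption holds whenever a single class is Bellman complete, in the sense of [16], for every model in $\mathcal M$.

A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_j$ if some $\Delta\in\mathcal F_h-\mathcal F_h$ has $\sum_i\Delta(x_i)^2\le\epsilon^2$ and $|\Delta(x)|>\epsilon$. The *eluder dimension* at scale $\epsilon$ [24] is the length of the longest sequence in which, for some $\epsilon'\ge\epsilon$, every point is $\epsilon'$-independent of its predecessors.

Let $D\ge1$ bound the eluder dimension of every $\mathcal F_h$ at scale $1/K$. Let $N$ bound their sup-norm covering numbers at scale $K^{-2}$. Put
$$L=\lceil\log_2(2HK)\rceil,\qquad \kappa=L+\log N .$$

**Definition 1 (Linear MDPs [17]).** A known map $\phi$ into the unit ball of $\mathbb R^d$ satisfies $\mathbb E_M[r\mid x]=\phi(x)^\top\theta_h^M$ and $P_h^M(\cdot\mid x)=\phi(x)^\top\mu_h^M$. Here $\|\theta_h^M\|\le\sqrt d$ and $\|\int G\,d\mu_h^M\|\le\sqrt d\,\|G\|_\infty$ for every bounded $G$.

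For linear MDPs, take $\mathcal F_h$ to be the $[0,H]$-valued functions $\phi^\top w$ with $\|w\|\le H\sqrt d$. Then Assumption 1 holds, and $D$ and $\kappa$ are $O(d\log(4dHK))$ [24].

The regret and the Bayesian regret are
$$R(K)=\sum_{k=1}^K\big(V_1^M-V_1^{M,\pi_k}\big)(s_1^k),\qquad \mathrm{BR}(K)=\mathbb E[R(K)],$$
where the expectation includes the draw of $M$ from the prior.

### 2.1 Delayed Feedback Model

**Definition 2 (Adversarial episodic delays).** An episode is *pending* from its launch until its trajectory is *released*. Before episode $k$, a scheduler releases some pending episodes, one after another, and then announces $s_1^k$. Each decision is a function of a latent variable $\zeta$ and of the past policies, initial states and releases. The pair $(M,\zeta)$ is drawn from an arbitrary prior. We define
$$\bar\tau=\mathbb E\Big[\max_{k\le K}\#\{\text{episodes pending when }\pi_k\text{ is chosen}\}\Big].$$

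Thus the scheduler may know $M$ and react to the learner, but it does not see pending trajectories. Let $\mathcal H_k$ be the learner's information when it chooses $\pi_k$, including its own earlier random draws.

**Remark 1.** Suppose $\zeta$ is independent of $M$, as it is for any fixed adversary. Then the posterior of $M$ is the ordinary posterior given the released trajectories, and the learner needs no knowledge of the delays. If episode $i$ is released just before episode $i+\tau_i+1$, then $\bar\tau\le\mathbb E\max_i\tau_i$. For i.i.d. delays, $\bar\tau\le2\mathbb E[\tau]+\log K$ with no tail condition (Appendix A.1).

## 3 Posterior Sampling with Delayed Feedback

Fix a planner $M'\mapsto\pi^{M'}$ that returns a deterministic policy with $Q_h^{M'}(s,\pi_h^{M'}(s))\ge V_h^{M'}(s)-1/K$ for all $s$ and $h$. Exact planning is one such choice.

> **Algorithm 1: Posterior sampling for reinforcement learning (PSRL)**
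>
> For $k=1,\dots,K$:
> 1. Receive the released trajectories and the initial state $s_1^k$.
> 2. Draw $M_k\sim\mathbb P(M\in\cdot\mid\mathcal H_k)$ with fresh randomness.
> 3. Launch $\pi_k=\pi^{M_k}$.

The algorithm does not use the classes $\mathcal F_h$, so the following bound holds for the best valid choice of them.

**Theorem 1.** Under Assumption 1, for every prior and every $K$, Algorithm 1 satisfies
$$\mathrm{BR}(K)\le C\Big(\sqrt{D\kappa H^3KL}+DH^2\bar\tau L+D^2\kappa H^3L^4\Big).$$

**Corollary 1 (Linear MDPs).** For every prior on linear MDPs,
$$\mathrm{BR}(K)=\widetilde O\big(d\sqrt{H^3K}+dH^2\bar\tau+d^3H^3\big).$$

**On the complexity bound.** The first term matches the $\Omega(d\sqrt{H^3K})$ lower bound of [34], and the second matches Theorem 3. The third is dominated once $K\gtrsim d^4H^3$. The bound of [11] reaches the minimax rate at $K\gtrsim d^{12}H^{13}$.

Since Theorem 1 is uniform over priors, minimax duality (as used in [2, 20]) gives a frequentist statement.

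**Corollary 2 (Worst-case regret).** Let Assumption 1 hold, and let $\mathcal S$, $\mathcal A$ and the set of possible rewards be finite, of any size. Fix $K$ and $\bar\tau$. There is a distribution over priors such that drawing one prior and running Algorithm 1 with it gives
$$\mathbb E[R(K)]\le C\Big(\sqrt{D\kappa H^3KL}+DH^2\bar\tau L+D^2\kappa H^3L^4\Big)$$
for every fixed $M\in\mathcal M$ and every scheduler that keeps at most $\bar\tau$ episodes pending.

In particular, the factor $d^{3/2}$ in [18] is not a barrier for posterior sampling as such.

### 3.1 Sketch of the analysis

The Bayesian regret is essentially bounded by the total Bellman error of the sampled values along the played trajectories. To gain $\sqrt H$, we must detect these errors at the noise level of each sample. The true variance is an arbitrary function of $x$ and may be impossible to learn.

Instead, we label each transition with the posterior prediction of its squared temporal-difference (TD) error under the model used in that episode. This error is observable, and Bayesian predictions of observables are calibrated under the prior [6]. So the labels are correct on average over each of the $e^{O(\kappa)}$ regions on which a Bellman error can be large.

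A later sample $M_k$ has different TD errors on the same data. We measure their excess over the labels by a statistic $X_{k,h}(M_k)$. It has the same law as $X_{k,h}(M)$, whose mean is controlled by the total Bellman error. A truncated eluder argument charges only the square root of this excess, and one unit for each pending episode. The resulting inequality bounds the total error in terms of its own square root. Appendix B gives the proof.

## 4 A Dimension-Free Delay Penalty in Linear MDPs

Changing initial states can reveal a new part of the problem after each waiting period. When the initial state is fixed, PS explores the relevant directions in parallel.

In a linear MDP, $Q_h^{M'}=\phi^\top w$ with $w=\theta_h^{M'}+\int V_{h+1}^{M'}d\mu_h^{M'}$. The *finite-precision planner* rounds $w$ to the grid $(K\sqrt d)^{-1}\mathbb Z^d$ and acts greedily, with a fixed rule for ties. It has the accuracy required in Section 3.

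**Theorem 2.** Consider any prior on linear MDPs with a fixed initial state. Let the sequence of delays be fixed in advance, or random and independent of everything else. With the finite-precision planner, Algorithm 1 satisfies
$$\mathrm{BR}(K)\le\widetilde O\big(d\sqrt{H^3K}+d^8H^7\big)+CH^2\bar\tau .$$

**On the analysis.** Imagine that the learner also runs $\pi_k$ inside its own sample $M_k$. These simulated trajectories are not delayed, and each is distributed like the optimal trajectory in the true model. Polynomially many of them therefore cover the features of that trajectory.

If the first $h-1$ steps have been learned on the covered region, real trajectories resemble simulated ones up to step $h$. The real data then cover step $h$ as well. So one waiting period suffices per step. After $H$ periods, only a fraction of about $1/d$ of the pending episodes can carry a large error, which cancels the factor $d$ in Theorem 1. Appendix C gives the proof.

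## 5 Lower Bounds and Comparison with Optimism

Call a learner *optimistic* for a finite family of deterministic MDPs if it always plays an optimal policy of some member whose value is at least that of every member consistent with the released data.

**Theorem 3.** Let $d\ge3$ and $H\ge2$, let every delay equal $\tau\ge1$, and let $K\ge dH\tau$. There is an absolute constant $c>0$ such that each statement below holds for some prior on deterministic $d$-dimensional linear MDPs.

1. With a fixed initial state, every learner has $\mathrm{BR}(K)\ge cH^2\tau/\log(2\tau)$.
2. For a suitable fixed sequence of initial states, every learner has $\mathrm{BR}(K)\ge c\,dH^2\tau/\log(2\tau)$.
3. With a fixed initial state, every learner that is optimistic for the support of the prior has $\mathrm{BR}(K)\ge c\,dH^2\tau$.

Take the prior of part 3 with $K=dH\tau$ and $\tau$ large. Theorem 2 gives PS a regret of $O(H^2\tau)$, a factor $d$ below that of every optimistic learner. The constructions are combination locks, as in the batch lower bounds of [13, 30]. Part 3 is an MDP analogue of the bound for UCB in [19]. The proofs are in Appendix A.3.

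## 6 Conclusion

Exact posterior sampling attains the optimal leading regret under Bellman completeness, tolerates adversarial delays, and in linear MDPs can handle delay better than optimism by a factor of the dimension. Three questions remain open here. Can the lower-order terms be removed? Does Theorem 2 extend to all Bellman-complete classes? Does an explicit, efficiently samplable prior attain Corollary 2?

# Appendices

## A Some Properties

### A.1 Independent delays

With i.i.d. delays, the number of episodes pending at time $k$ is $n_k=\sum_{i<k}\mathbf 1\{\tau_i\ge k-i\}$. This is a sum of independent indicators with mean at most $\mathbb E[\tau]$. Hence
$$\bar\tau\le\log\sum_k\mathbb Ee^{n_k}\le\log K+(e-1)\mathbb E[\tau].$$

### A.2 From Bayesian to worst-case regret

**Proof of Corollary 2.** Let $b$ be the bound of Theorem 1. An *environment* is a model together with a deterministic scheduler that keeps at most $\bar\tau$ episodes pending. Randomized schedulers are mixtures of deterministic ones.

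There are finitely many deterministic learners that play deterministic policies. For a prior $\rho$, let $\mathrm{PS}_\rho$ be Algorithm 1, extended arbitrarily to histories of probability zero. It is a mixture of these learners.

Each environment determines a bounded vector of expected regrets, indexed by the deterministic learners. Choose a finite set $\mathcal N$ of environments whose vectors form a $1$-net of all such vectors in sup norm.

Let $\mathcal R\subset\mathbb R^{\mathcal N}$ be the convex hull of the regret vectors of $\mathrm{PS}_\rho$, as $\rho$ ranges over priors on $\mathcal N$. Theorem 1, with $\zeta$ naming the scheduler, gives $\inf_{y\in\mathcal R}\langle\rho,y\rangle\le b$ for every $\rho$. By the minimax theorem, some $y\in\mathcal R$ has all coordinates at most $b+1$. The corresponding mixture of the algorithms $\mathrm{PS}_\rho$ has expected regret at most $b+2$ in every environment. ∎

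### A.3 Lower bounds

**Proof of Theorem 3.** Put $H_0=\lfloor H/2\rfloor$. A *lock* with secret $z\in[A]^{H_0}$ starts in a live state. At step $h\le H_0$, action $z_h$ keeps it live, and any other action leads to an absorbing dead state. The only rewards are $\varrho\in[1/2,1]$ per step in the live state after step $H_0$. A failed episode has regret at least $H/4$.

With indicator features, $m$ locks that share a dead state form a linear MDP of dimension $mA+1$. All secrets are independent and uniform.

*Part 1.* Take $m=1$, $A=2$ and $\varrho=1$. Split the episodes into windows of length $\tau$. No feedback from a window arrives during that window. After each window, reveal the secret up to the first position by which all episodes so far have failed, or all of it if one has succeeded. This determines all feedback so far.

Let $F_j$ be the revealed length after $j$ windows. The unrevealed bits are uniform, so
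$$\mathbb E[F_j-F_{j-1}]\le1+\sum_{l\ge1}\min\{1,\tau2^{-l}\}\le\log_2\tau+3 .$$
Let $J=1+\lfloor H_0/(2\log_2\tau+6)\rfloor\le H$. For $j\le J$, Markov's inequality gives $\mathbb P(F_{j-1}<H_0)\ge1/2$. Each episode of window $j$ therefore fails with probability at least $1/4$. The regret is at least $J\tau H/16$.

*Part 2.* Take $m=\lfloor(d-1)/2\rfloor$ such locks, and present each for $J\tau$ consecutive episodes.

*Part 3.* Take $m=1$ and $A=d-1$. Let $\varrho$ decrease strictly in the lexicographic order of the secret. An optimistic learner then plays a guess that is lexicographically no larger than any consistent secret.

Let $T(h,a)$ be the first episode whose guess begins with $(z_1,\dots,z_{h-1},a')$ for some $a'\ge a$. Fix $a<z_h$. Secrets beginning with $(z_1,\dots,z_{h-1},a)$ remain consistent until the release of an episode that played $a$ or $z_h$ in the live state at step $h$. Hence $T(h,a+1)\ge T(h,a)+\tau$. Also $T(h+1,1)\ge T(h,z_h)$.

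So the first $\tau\sum_h(z_h-1)\le K$ episodes fail. The expected regret is at least $\tau H_0(d-2)H/8$. ∎

## B Regret Analysis under Bellman Completeness

In Appendices B and C, rewards, values and the classes $\mathcal F_h$ are divided by $H$. Values then lie in $[0,1]$. The planner accuracy and the eluder scale become $\epsilon_0=1/(HK)$, and the covering scale becomes $\epsilon_0/K$. We repeatedly use that
$$M_k\text{ and }M\text{ have the same conditional law given }\mathcal H_k.\tag{1}$$

Let $x_{k,h}=(s_{k,h},a_{k,h})$. For $M'\in\mathcal M$, define the TD error and the Bellman error
$$\delta_{k,h}(M')=r_{k,h}+V^{M'}_{h+1}(s_{k,h+1})-Q_h^{M'}(x_{k,h}),\qquad \Delta_h^{M'}=\mathcal T_h^MV_{h+1}^{M'}-Q_h^{M'} .$$
Both lie in $[-1,1]$. Moreover $\Delta_h^M=0$ and $\Delta_h^{M'}\in\mathcal F_h-\mathcal F_h$.

Fix $0\le K_0<K$. In this appendix, all sums and counts of episodes are restricted to indices above $K_0$. Let $\mathcal R$ be the expected normalized regret of these episodes, and put
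$$e_{k,h}=|\Delta_h^{M_k}(x_{k,h})|,\qquad \mathcal E=\mathbb E\sum_{k,h}e_{k,h}.$$
Let $\mathcal U$ be the set of powers of two in $[\epsilon_0,1]$, so $|\mathcal U|\le L$. Let $B_\epsilon$ be the maximum over $k$ of the number of episodes $i$ that are pending at time $k$ and have $\max_he_{i,h}>\epsilon$. Put $B=\sum_{\epsilon\in\mathcal U}\epsilon B_\epsilon$.

**Proposition B.1.** $\mathcal R\le C\big(\sqrt{D\kappa HKL}+DHL\,\mathbb E[B]+D^2\kappa H^2L^4\big)$.

Theorem 1 follows by taking $K_0=0$, using $\mathbb E[B]\le2\bar\tau$, and multiplying by $H$. The proof of the proposition uses three constructions.

**Release order.** After episode $K$, release all remaining episodes. Nobody sees a trajectory before its release, so we may regard it as drawn at that moment. Let $\mathcal B_{i,h}$ consist of the learner's information just before episode $i$ is released, the fact that $i$ is released next, and its trajectory up to $x_{i,h}$.

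For fixed $h$, these $\sigma$-fields form a filtration in release order. Given $\mathcal B_{i,h}$ and $(M,\zeta)$, the mean of $\delta_{i,h}(M')$ is $\Delta_h^{M'}(x_{i,h})$. The set $I_k$ of episodes released before $\pi_k$ is chosen is an initial segment of this order.

**Labels.** Let $v_{i,h}$ be the smallest element of $\{1,\frac12,\dots,2^{-\lceil\log_2H\rceil}\}$ that is at least
$$\mathbb E\big[\delta_{i,h}(M_i)^2\mid\mathcal B_{i,h}\big].$$
This expectation does not condition on $M$. So the labels of episodes in $I_k$ are $\mathcal H_k$-measurable. There are at most $L$ label values.

**Tests.** Fix an $(\epsilon_0/K)$-net of each $\mathcal F_h$ with at most $N$ elements. A *test* at step $h$ consists of a label value $v$ and a function $g=\mathrm{clip}_{[-1,1]}((f-f')/\epsilon)$, where $f,f'$ are in the net and $\epsilon\in\mathcal U$. There are at most $L^2N^2$ tests. The weights of a test are
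$$\gamma_i=\mathbf 1\{v_{i,h}=v\}\,g(x_{i,h}),$$
and $\gamma_i$ is $\mathcal B_{i,h}$-measurable. Define the *excess variance*
$$X_{k,h}(M')=\max_{\text{tests}}\ \sum_{i\in I_k}\gamma_i^2\big(\delta_{i,h}(M')^2-4v\big).$$
It lies in $[0,K]$, because $g=0$ is allowed. It depends only on $M'$ and $\mathcal H_k$.

**Proof of Proposition B.1.**

*Step 1: effective variances.* Let $t=C_0(\mathcal E+H\kappa)$, with $C_0\ge1$ as in Lemma B.3. Set $\tilde v_{k,h}=v_{k,h}$ if $X_{k,h}(M_k)\le t$, and $\tilde v_{k,h}=1$ otherwise. By Lemma B.3 and Markov's inequality, $\sum_h\mathbb P(X_{k,h}(M_k)>t)\le1$ for every $k$. Hence
$$\mathbb E\sum_{k,h}\tilde v_{k,h}\le K+\mathbb E\sum_{k,h}v_{k,h}\le C(K+t).\tag{2}$$
In both cases of the definition, every test with label $v_{k,h}$ satisfies
$$\sum_{i\in I_k}\gamma_i^2\,\delta_{i,h}(M_k)^2\le4\tilde v_{k,h}\sum_{i\in I_k}\gamma_i^2+t.\tag{3}$$

*Step 2: errors on released data.* Call $k$ *regular* if the event of Lemma B.4 holds for $k$. Irregular episodes contribute at most $2$ to $\mathcal E$.

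Fix a regular $k$, a step $h$ and $\epsilon\in\mathcal U$. Put
$$g^*=\mathrm{clip}_{[-1,1]}(\Delta_h^{M_k}/\epsilon),\qquad n_k=\sum_{i\in I_k:\ v_{i,h}=v_{k,h}}g^*(x_{i,h})^2 .$$
By Assumption 1, some test with label $v_{k,h}$ has $\|g-g^*\|_\infty\le2/K$. Its weights satisfy $\sum_{i\in I_k}\gamma_i^2\le n_k+4$. Since $\epsilon (g^*)^2\le g^*\Delta_h^{M_k}$ pointwise, Lemma B.4 and (3) give
$$\epsilon n_k\le2+\sum_{i\in I_k}\gamma_i\Delta_h^{M_k}(x_{i,h})\le C\Big(\sqrt{\kappa(\tilde v_{k,h}n_k+t)}+\kappa\Big).$$
Solving this inequality and using $t\ge\kappa$ gives
$$n_k\le C\Big(\frac{\kappa\tilde v_{k,h}}{\epsilon^2}+\frac{\sqrt{\kappa t}}{\epsilon}\Big).\tag{4}$$

*Step 3: errors on played points.* For each $h$, group the regular episodes by the pair $(v_{k,h},\tilde v_{k,h})$. There are at most $2L$ groups. Fix a group $G$ with effective variance $\tilde v$. Let $m(\epsilon)$ be the number of its members with $e_{k,h}>\epsilon$, and list them in launch order.

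If $k$ is in this list, each earlier member either appears in the sum defining $n_k$ or is one of at most $B_\epsilon$ pending episodes. Lemma D.2 and (4) therefore give
$$m(\epsilon)\le CD\Big(\frac{\kappa\tilde v}{\epsilon^2}+\frac{\sqrt{\kappa t}}\epsilon+B_\epsilon\Big).$$
Also $m(\epsilon)\le|G|$, and $\sum_{\epsilon\in\mathcal U}\min\{a\epsilon,b/\epsilon\}\le4\sqrt{ab}$ for $a,b\ge0$. Thus
$$\sum_{k\in G}e_{k,h}\le2\epsilon_0|G|+2\sum_{\epsilon\in\mathcal U}\epsilon\,m(\epsilon)\le2\epsilon_0|G|+C\Big(\sqrt{D\kappa\tilde v|G|}+DL\sqrt{\kappa t}+DB\Big).$$

*Step 4: closing the recursion.* Sum over the at most $2HL$ groups. By the Cauchy–Schwarz and Jensen inequalities and (2),
$$\mathcal E\le C\Big(\sqrt{D\kappa HL(K+t)}+DHL^2\sqrt{\kappa t}+DHL\,\mathbb E[B]\Big).$$
Since $t=C_0(\mathcal E+H\kappa)$, the terms involving $t$ total at most $\mathcal E/2+CD^2\kappa H^2L^4$. As $\mathcal E$ is finite, we may rearrange. Finally, $\mathcal R\le\mathcal E+1$ by Lemma B.2. ∎

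### B.1 Regret decomposition and total variance

**Lemma B.2.** Let $\xi_{k,h}=(\delta_{k,h}(M_k)-\delta_{k,h}(M))^2$. Then
$$\mathcal R\le\mathcal E+1,\qquad \mathbb E\sum_{k,h}\delta_{k,h}(M)^2\le2K,\qquad \mathbb E\sum_{k,h}\xi_{k,h}\le5\mathcal E+4 .$$

**Proof.** Fix $k$, condition on $(M,\mathcal H_k,M_k)$, and drop $k$ from the trajectory notation. Let $\mathrm{gap}_h=V_h^M(s_h)-Q_h^M(x_h)\ge0$. The expected sum of these gaps is the regret of the episode. Let $\mathrm{gap}'_h\in[0,\epsilon_0]$ be the same quantity for $M_k$.

Telescoping gives
$$V_1^{M_k}(s_1)-V_1^{M,\pi_k}(s_1)=\mathbb E\sum_h\big(\mathrm{gap}'_h-\Delta_h^{M_k}(x_h)\big).$$
By (1), $V_1^{M_k}(s_1)$ and $V_1^M(s_1)$ have the same unconditional mean. Summing over $k$ proves the first claim.

For the second, let $Y_h=\sum_{j<h}r_j+V_h^M(s_h)\in[0,1]$. Then $Y_{h+1}=Y_h-\mathrm{gap}_h+\delta_h(M)$, and $\delta_h(M)$ is conditionally centered. So
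$$\mathbb E\,\delta_h(M)^2\le\mathbb EY_{h+1}^2-\mathbb EY_h^2+2\,\mathbb E\,\mathrm{gap}_h .$$
The sum over $h$ is at most $V_1^{M,\pi_k}+2(V_1^M-V_1^{M,\pi_k})\le2$.

For the third, we follow [8]. Let $W_h=V_h^{M_k}-V_h^M\in[-1,1]$. Then
$$\delta_h(M_k)-\delta_h(M)=\big[W_{h+1}(s_{h+1})-P_h^MW_{h+1}(x_h)\big]+\Delta_h^{M_k}(x_h).$$
The bracket is conditionally centered. After a shift of index, its expected squares sum to at most
$$\mathbb E\sum_h\Big(W_h(s_h)^2-\big(P_h^MW_{h+1}(x_h)\big)^2\Big)\le2\,\mathbb E\sum_h\big|W_h(s_h)-P_h^MW_{h+1}(x_h)\big| .$$
The last difference equals $\mathrm{gap}'_h-\mathrm{gap}_h-\Delta_h^{M_k}(x_h)$. Summing over $k$ and using $e_{k,h}^2\le e_{k,h}$ gives
$$\mathbb E\sum_{k,h}\xi_{k,h}\le2(1+\mathcal R+\mathcal E)+\mathcal E\le5\mathcal E+4.\qquad∎$$

### B.2 Calibration of the labels

**Lemma B.3.** We have $\mathbb E\sum_{k,h}v_{k,h}\le C(K+\mathcal E)$. Moreover, for an absolute constant $C_0$ and every $k$,
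$$\sum_h\mathbb E\,X_{k,h}(M_k)\le C_0(\mathcal E+H\kappa).$$

**Proof.** By definition, $\mathbb E v_{k,h}\le1/H+2\,\mathbb E\,\delta_{k,h}(M_k)^2$. Since $\delta_{k,h}(M_k)^2\le2\delta_{k,h}(M)^2+2\xi_{k,h}$, the first claim follows from Lemma B.2.

Fix $h$. Apply Lemma D.1 to $\gamma_i^2\delta_{i,h}(M_i)^2$ in the filtration $(\mathcal B_{i,h})$, without conditioning on $M$. This is legitimate because the learner knows $M_i$ and so observes $\delta_{i,h}(M_i)$. The conditional mean is at most $\gamma_i^2v$. By a union bound, with probability at least $1-1/K$ every test satisfies
$$\sum_{i\in I_k}\gamma_i^2\,\delta_{i,h}(M_i)^2\le2v\sum_{i\in I_k}\gamma_i^2+C\kappa .$$
Now use $\delta_{i,h}(M)^2\le2\delta_{i,h}(M_i)^2+2\xi_{i,h}$ on this event, and $X_{k,h}\le K$ off it. This gives
$$\mathbb E\,X_{k,h}(M)\le2\,\mathbb E\sum_i\xi_{i,h}+C\kappa .$$
By (1), $\mathbb E\,X_{k,h}(M_k)=\mathbb E\,X_{k,h}(M)$. Sum over $h$ and apply Lemma B.2. ∎

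### B.3 Concentration for the sampled model

**Lemma B.4.** For each $k$, with probability at least $1-2/(HK)$, every step $h$ and every test satisfy
$$\Big|\sum_{i\in I_k}\gamma_i\Delta_h^{M_k}(x_{i,h})\Big|\le C\,\Gamma(M_k),\qquad\text{where}\quad \Gamma(M')=\sqrt{\kappa\sum_{i\in I_k}\gamma_i^2\,\delta_{i,h}(M')^2}+\kappa .$$

**Proof.** Fix $h$. Partition $\mathcal M$ into at most $N^2$ cells according to the net points nearest to $Q_h^{M'}$ and $Q_{h+1}^{M'}$. Within a cell, $\delta_{i,h}(M')$ and $\Delta_h^{M'}$ vary by at most $4/K$.

For one model $M'$ per cell, apply Lemma D.1 to $\gamma_i\delta_{i,h}(M')$ in the filtration $\mathcal B_{i,h}\vee\sigma(M,\zeta)$. Take a union bound over steps, tests and cells. For an absolute constant $C_1$, with probability at least $1-1/(HK)$,
$$\Big|\sum_{i\in I_k}\gamma_i\big(\delta_{i,h}(M')-\Delta_h^{M'}(x_{i,h})\big)\Big|\le C_1\Gamma(M')\quad\text{for all steps, tests and }M'\in\mathcal M.\tag{5}$$

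Let $\mathcal C_k$ be the set of models $M'$ with $|\sum_{i\in I_k}\gamma_i\delta_{i,h}(M')|\le C_1\Gamma(M')$ for all steps and tests. This set is determined by $\mathcal H_k$. Since $\Delta_h^M=0$, (5) implies $M\in\mathcal C_k$. By (1), $\mathbb P(M_k\notin\mathcal C_k)\le1/(HK)$.

When (5) holds and $M_k\in\mathcal C_k$, the triangle inequality gives the claim. ∎

## C Regret Analysis for a Fixed Initial State

Condition on the delays. The bound is affine in $\bar\tau$, so it suffices to treat a deterministic schedule with at most $\bar\tau$ pending episodes. We may now regard trajectories as drawn at launch. Every application of Lemma D.1 in this appendix uses launch order, in a filtration that contains $M$ and all earlier draws.

Let $\iota=\log(4dHK)$, and let $c_0$ be a large absolute constant. Set
$$\lambda=c_0d^2\iota,\quad \beta=7\sqrt\lambda,\quad p=\frac1{d\iota^3},\quad m=\frac{2dH\iota}p,\quad \alpha=\frac1{16mH\beta},\quad n=\Big\lceil\frac m{\alpha^2}\Big\rceil,\quad \eta=H\alpha\beta .$$
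Then $n=\widetilde O(d^8H^5)$, $\eta\le p$, and
$$\alpha^2(2n\eta+3\lambda)\le\tfrac12 .\tag{6}$$

Put $K_0=H(n+\bar\tau)$. If $K\le K_0$, Theorem 2 is trivial. So assume $K>K_0$, which implies $\alpha^{-2}\le n\le K$.

Divide the first $K_0$ episodes into $H$ consecutive phases of length $n+\bar\tau$. Let $J_h$ be a fixed set of $n$ episodes of phase $h$ that are released before the first episode after that phase.

**Simulated trajectories.** We define functions $\chi_h:\mathcal S\times\mathcal A\to[0,1]$ successively. For $i\in J_h$, immediately after drawing $M_i$, simulate $\pi_i$ in $M_i$. At each step $j<h$, stop the simulation with probability $1-\chi_j(x_j)$. Let $z_i=\phi(x_h)$ if it reaches step $h$, and $z_i=0$ otherwise.

Start from $\Sigma=I$, and process $i\in J_h$ in order with the capped update of [12]:
$$\Sigma\leftarrow\Sigma+\omega_iz_iz_i^\top,\qquad \omega_i=\min\big\{1,\ \alpha^2/\|z_i\|^2_{\Sigma^{-1}}\big\}.$$
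Write $\Sigma_{h,i}$ for the matrix before update $i$ and $\Sigma_h$ for the final matrix. Define
$$\chi_h(x)=\big(1-\alpha^{-2}\|\phi(x)\|^2_{\Sigma_h^{-1}}\big)_+,\qquad U(M')=1-\mathbb E_{M',\pi^{M'}}\prod_{h=1}^H\chi_h(x_h).$$
The simulations exist only in the analysis. They use the learner's information and independent randomness, so adding past simulations to $\mathcal H_k$ preserves (1).

**Proof of Theorem 2.** Call an episode $k>K_0$ *stray* if $\chi_h(x_{k,h})=0$ for some $h$. Let $S$ be the largest number of stray episodes pending at one time. On the event of Lemma C.2, every other episode after $K_0$ has $\max_he_{k,h}\le\alpha\beta\le p$. On that event,
$$B\le2p\bar\tau+2S .$$

Let $o_k$ be the probability that $\pi_k$ strays in $M$. Lemma C.2 also gives $o_k\le U(M_k)+\eta$.

Let $\mathcal P$ be the set of episodes after $K_0$ that are pending at a given time. It is deterministic and has at most $\bar\tau$ elements. Apply Lemma D.1 to the stray indicators and to the variables $U(M_k)$. With probability at least $1-1/K$, every such $\mathcal P$ satisfies
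$$\sum_{k\in\mathcal P}\mathbf 1\{k\text{ stray}\}\le2\sum_{k\in\mathcal P}o_k+C\iota,\qquad \sum_{k\in\mathcal P}U(M_k)\le2\sum_{k\in\mathcal P}\mathbb E[U(M)\mid\mathcal H_k]+C\iota .$$
So, outside an event of probability at most $2/K$,
$$S\le4\bar\tau U^*+2p\bar\tau+C\iota,\qquad\text{where}\quad U^*=\max_{k>K_0}\mathbb E[U(M)\mid\mathcal H_k].$$

By Lemma C.1 and Doob's maximal inequality, $\mathbb P(U^*>u)\le p/u$. Since $U^*\le1$, we get $\mathbb EU^*\le p(1+\log(1/p))\le Cp\iota$. As $B\le2K$ always,
$$\mathbb E[B]\le C\Big(\frac{\bar\tau}{d\iota^2}+\iota\Big).$$

Insert this into Proposition B.1, using $DL\le Cd\iota^2$. Add $K_0$ for the first episodes and multiply by $H$. The result is
$$\mathrm{BR}(K)\le\widetilde O\big(d\sqrt{H^3K}+d^3H^3\big)+H^2n+CH^2\bar\tau.\qquad∎$$

### C.1 Simulated trajectories cover the optimal one

**Lemma C.1.** $\mathbb E\,U(M)\le p$.

**Proof.** Telescoping the product gives
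$$U(M)=\sum_h\mathbb E_{M,\pi^M}\Big[\prod_{j<h}\chi_j(x_j)\c\,\min\big\{1,\alpha^{-2}\|\phi(x_h)\|^2_{\Sigma_h^{-1}}\big\}\Big].$$
Fix $h$ and $i\in J_h$. The $h$th term can only increase when $\Sigma_h$ is replaced by $\Sigma_{h,i}$. That matrix and $\chi_1,\dots,\chi_{h-1}$ are $\mathcal H_i$-measurable. By (1), the mean of the $h$th term is therefore at most
$$\mathbb E\min\big\{1,\alpha^{-2}\|z_i\|^2_{\Sigma_{h,i}^{-1}}\big\}=\alpha^{-2}\,\mathbb E\big[\omega_i\|z_i\|^2_{\Sigma_{h,i}^{-1}}\big].$$
Average over $i\in J_h$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$\sum_{i\in J_h}\omega_i\|z_i\|^2_{\Sigma_{h,i}^{-1}}\le2\log\det\Sigma_h\le2d\iota .$$
Hence $\mathbb E\,U(M)\le2dH\iota/(n\alpha^2)\le p$. ∎

### C.2 Real trajectories cover the simulated ones

**Lemma C.2.** With probability at least $1-1/K$, every $k>K_0$ satisfies:

1. $|\Delta_h^{M_k}(x)|\le\alpha\beta$ whenever $\chi_h(x)>0$;
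2. $\mathbb E_{M,\pi_k}\prod_h\chi_h(x_h)\ge1-U(M_k)-\eta$.

**Proof.** Let $\mathcal Q$ consist of the following $[0,1]$-valued functions, for $\|u\|\le K$, $\|w\|\le\sqrt d$ and $0\preceq A\preceq KI$:
$$q_u=\min\{1,(\phi^\top u)^2\},\qquad (1-\phi^\top A\phi)_+,\qquad (1-\phi^\top A\phi)_+\,\mathrm{clip}_{[0,1]}(\phi^\top w).$$
A *target* at step $h$ is a function $y(r,s')$ of one of two forms. The first is $r+V^{M''}_{h+1}(s')$ with $M''\in\mathcal M$. The second is $q(s',\pi(s'))$, where $q\in\mathcal Q$ and $\pi$ is a decision rule of the planner.

Targets lie in $[0,1]$. Under any model, the conditional mean of a target is linear in $\phi$, with a coefficient of norm at most $\sqrt d$. The planner has at most $e^{Cd\iota}$ decision rules, and the remaining parameters enter in a Lipschitz way. So the targets have a $(1/K)$-net of size $e^{Cd^2\iota}$ in sup norm.

*Step 1: concentration.* Let $\mathcal D_h$ be the set of models $M'$ such that
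$$\Big|\sum_{i\in J_h}g(x_{i,h})\big(y(r_{i,h},s_{i,h+1})-\mathbb E_{M'}[y\mid x_{i,h}]\big)\Big|\le\frac14\sum_{i\in J_h}g(x_{i,h})^2+\lambda$$
for all targets $y$ and all $g=\phi^\top w$ with $\|w\|\le2\sqrt d$ and $|g|\le1$.

Lemma D.1 and a union bound over nets give $\mathbb P(M\notin\mathcal D_h)\le1/(4HK^2)$ when $c_0$ is large. By (1), the same bound holds for every $M_k$ drawn after phase $h$. So with probability at least $1-1/(2K)$, for every $h$, the set $\mathcal D_h$ contains $M$ and all of these samples.

By Lemma D.1 and a net over $u$, with probability at least $1-1/(2K)$ we also have, for all $h$ and $\|u\|\le K$,
$$\sum_{i\in J_h}\min\{1,(z_i^\top u)^2\}\le2\sum_{i\in J_h}\mathbb E_{M_i,\pi_i}\Big[\prod_{j<h}\chi_j(x_j)\,q_u(x_h)\Big]+\lambda,\tag{7}$$
$$\sum_{i\in J_h}\mathbb E_{M,\pi_i}[q_u(x_h)]\le2\sum_{i\in J_h}q_u(x_{i,h})+\lambda.\tag{8}$$

On these events, we prove by induction on $h$ that
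$$\big|\mathbb E_{M'}[y\mid x]-\mathbb E_M[y\mid x]\big|\le\alpha\beta\quad\text{for all }M'\in\mathcal D_h,\ \text{step-}h\text{ targets }y,\text{ and }x\text{ with }\chi_h(x)>0.\tag{9}$$

*Step 2: change of model.* Suppose (9) holds at all steps before $h$. Let $M'\in\bigcap_{j<h}\mathcal D_j$, $\pi=\pi^{M'}$ and $q\in\mathcal Q$. Define $q^{(h)}=q$ and, for $j<h$,
$$y_j=q^{(j+1)}(s',\pi_{j+1}(s')),\qquad q^{(j)}(x)=\chi_j(x)\,\mathbb E_M[y_j\mid x],$$
where the expectation uses the step-$j$ transition. Each $q^{(j)}$ is in $\mathcal Q$, so each $y_j$ is a target. Telescoping gives
$$(\mathbb E_{M',\pi}-\mathbb E_{M,\pi})\Big[\prod_{j<h}\chi_j(x_j)\,q(x_h)\Big]=\sum_{j<h}\mathbb E_{M',\pi}\Big[\prod_{l\le j}\chi_l(x_l)\,\big(\mathbb E_{M'}[y_j\mid x_j]-\mathbb E_M[y_j\mid x_j]\big)\Big]\le\eta .\tag{10}$$

*Step 3: the induction step.* For $i\in J_h$, inequality (10) applies with $M'=M_i$. Combining it with (7) and (8) gives
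$$\sum_{i\in J_h}\min\{1,(z_i^\top u)^2\}\le4\sum_{i\in J_h}(\phi(x_{i,h})^\top u)^2+2n\eta+3\lambda .\tag{11}$$

Fix $M'\in\mathcal D_h$ and a target $y$. Write the difference in (9) as $g=\phi^\top w$, with $\|w\|\le2\sqrt d$ and $|g|\le1$. Both $M$ and $M'$ satisfy the inequality defining $\mathcal D_h$ for this $g$. Subtracting gives $\sum_{i\in J_h}g(x_{i,h})^2\le4\lambda$.

Let $\Lambda=\|w\|_{\Sigma_h}$, and assume $\Lambda>0$. The cap on $\omega_i$ and $\Sigma_{h,i}\preceq\Sigma_h$ imply
$$\omega_i(z_i^\top w)^2\le\min\{(z_i^\top w)^2,\ \alpha^2\Lambda^2\}.$$
Apply (11) with $u=w/(\alpha\Lambda)$, whose norm is at most $1/\alpha\le K$. With (6),
$$\Lambda^2=\|w\|^2+\sum_{i\in J_h}\omega_i(z_i^\top w)^2\le4d+16\lambda+\alpha^2\Lambda^2(2n\eta+3\lambda)\le20\lambda+\frac{\Lambda^2}2 .$$
So $\Lambda\le\beta$. If $\chi_h(x)>0$, then $|g(x)|\le\|\phi(x)\|_{\Sigma_h^{-1}}\Lambda\le\alpha\beta$. This proves (9).

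Part 1 is (9) with $M'=M_k$ and $y=r+V_{h+1}^{M_k}(s')$. Part 2 is (10) with $M'=M_k$, $h=H$ and $q=\chi_H$. ∎

## D Auxiliary Lemmas

The first lemma is a standard second-order martingale inequality [4, 7].

**Lemma D.1.** Let $Z_1,\dots,Z_K\in[-1,1]$ be adapted to a filtration, with conditional means $\bar Z_i$, and let $u\ge1$. With probability at least $1-2Le^{-u}$, every initial segment satisfies
$$\Big|\sum_i(Z_i-\bar Z_i)\Big|\le3\sqrt{u\sum_iZ_i^2}+4u .$$
If the $Z_i$ are nonnegative, this implies $\sum Z_i\le2\sum\bar Z_i+17u$ and $\sum\bar Z_i\le2\sum Z_i+17u$.

**Proof.** We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$. So for $|a|\le1/2$, the process $\exp\big(a\sum(Z_i-\bar Z_i)-a^2\sum Z_i^2\big)$ is a supermartingale. Apply Ville's inequality for each $a\in\{\pm2^{-1},\dots,\pm2^{-L}\}$. This bounds the left side by $|a|\sum Z_i^2+u/|a|$ for all these $a$, and the best choice gives the claim. For the last statement, use $3\sqrt{u\sum Z_i^2}\le\frac12\sum Z_i+\frac92u$. ∎

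The second is a truncated form of the counting argument in [24].

**Lemma D.2.** Let $\epsilon\ge\epsilon_0$ and $b\ge0$. Suppose $x_1,\dots,x_m$ and $\Delta_1,\dots,\Delta_m\in\mathcal F_h-\mathcal F_h$ satisfy, for every $j$,
$$|\Delta_j(x_j)|>\epsilon,\qquad \sum_{i<j}\min\{1,\Delta_j(x_i)^2/\epsilon^2\}\le b .$$
Then $m\le D(b+1)$.

**Proof.** Distribute the points, in order, among $\lfloor b\rfloor+1$ lists. When $x_j$ arrives, some list contributes less than $1$ to the displayed sum. No term of that list is truncated, so $\sum\Delta_j(x_i)^2<\epsilon^2$ on it. Hence $x_j$ is $\epsilon$-independent of that list, and we append it there. By the definition of $D$, no list exceeds length $D$. ∎
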